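# Minimax Rates for Reward Learning from Best-of-$N$ Preference Data: Effective Margins, Thresholds, and the Choice of $N$

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ preference data pairs the best of $N$ sampled responses with a rejected one. Pukdee, Balcan and Ravikumar (2026b) bounded the accuracy of Bradley–Terry (BT) learning on such data. Their bound treats only an independently drawn rejected response and has no matching lower bound. For a uniform base distribution on $m$ outcomes, it is vacuous below roughly $m^{2N-2}$ samples. We prove an accuracy bound for the same estimator that needs neither convexity nor bounded rewards and has no factor depending on the number of outcomes. For uniform base distributions and many contexts, it is tight for every test distribution, up to a factor $O(N)$ in the sample size.

We then determine the minimax ranking error from $n$ triplets and $2^d$ hypotheses when test responses come from a Best-of-$M$ policy. With an independent rejected response, it has order $(d/n)^{\min\{1/2,\,2M/N\}}$, with a logarithmic correction exactly at $N=4M$. For the practical Best-vs-Random and Best-vs-Worst schemes, we find the rates up to absolute constants in all parameters. The optimal number of candidates is $N=2M$ for the former and $N=2$ for the latter.

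## 1 Introduction

Reward models for language models are usually trained on pairwise comparisons with the BT objective (Christiano et al., 2017). One way to obtain a comparison is to sample $N$ responses and let a judge choose the best. The rejected response is another candidate picked at random (Best-vs-Random), the worst candidate (Best-vs-Worst), or, in an idealized version, a fresh sample (Best-vs-Independent).

Pukdee et al. (2026b) identified the reward that BT learning targets under Best-vs-Independent and proved a finite-sample accuracy bound. In their account, a larger $N$ improves margins and harms the connectivity of the comparisons. However, their complexity term is exponential in the reward range, and realizability forces that range to grow with $N$. The bound therefore does not settle how accuracy depends on $N$. We ask two questions.

1. What is the best ranking accuracy attainable from $n$ Best-of-$N$ triplets, and does BT learning attain it?
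2. Which $N$ is optimal for a given test distribution?

**Contributions.**

1. *Accuracy:* We replace margin and connectivity by an effective margin, which discounts responses that are seldom chosen. The resulting bound has no exponential factor in the reward range (Theorem 5.2). We complement it with a lower bound for every test distribution (Theorem 5.3).
2. *Rates:* We determine the minimax rates of all three schemes (Theorems 5.5 and 5.6). When test responses come from the base distribution, they are as follows, with $\varepsilon=d/n$ and up to absolute constants.

   | Scheme | Minimax ranking error |
   |---|---|
   | Best-vs-Independent, $N=2,3$ | $\varepsilon^{1/2}$ |
   | Best-vs-Independent, $N=4$ | $(\varepsilon\log(e/\varepsilon))^{1/2}$ |
   | Best-vs-Independent, $N\ge5$ | $\varepsilon^{2/N}$ |
   | Best-vs-Random | $\varepsilon^{2/N}$ |
   | Best-vs-Worst | $\varepsilon^{1/(N-1)}$ |

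3. *Design principles:* Suppose the reward will compare outputs of a Best-of-$M$ policy. Moving from $N=2$ to $N=2M$ saves a factor of order $M$ in labels under Best-vs-Random, and of order $M^2$ under Best-vs-Independent. Under Best-vs-Worst, no $N$ improves the rate of $N=2$.

## 2 Related work

**Learning from Best-of-$N$ Preference Data.** The closest work is Pukdee et al. (2026b), which builds on the margin and connectivity analysis of Pukdee et al. (2026a). We use their model, their notion of accuracy and their formula for the target. They give no finite-sample guarantee for the two practical schemes and leave the small-$N$ regime open. Empirically, Pace et al. (2024) report gains from best and worst candidates, while Xiao et al. (2025) find that this pairing can deteriorate as the pool grows. Han et al. (2026) choose which pairs to label under a BT annotator, and Sriraman and Block (2026) study Best-of-$N$ at inference time in terms of a reward model's pairwise error. Our subject is the error that Best-of-$N$ training data makes unavoidable.

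**Ranking from Comparisons.** Minimax rates are known for BT scores (Shah et al., 2016) and for rankings (Mao et al., 2018; Chen et al., 2022) when the compared pairs do not depend on the unknown order. In Best-of-$N$ data they do. Bong and Rinaldo (2022) dispense with a bounded score range for a finite set of items. Surrogate regret bounds for bipartite ranking (Agarwal, 2014; Gao and Zhou, 2015) also turn excess risk into a ranking guarantee. They weight an inversion by its effect on the area under the ROC curve, whereas accuracy counts every inversion in full.

**Statistical Tools.** We use the standard Hellinger analysis of maximum likelihood (Zhang, 2006) and Assouad's method (Tsybakov, 2009). Describing a risk by a modulus of continuity follows Donoho and Liu (1991). Our upper bounds for the two practical schemes use the change-of-measure idea behind transfer exponents (Hanneke and Kpotufe, 2019; Kpotufe and Martinet, 2021).

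## 3 Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $N\ge2$. An *instance* consists of context probabilities $P(x)>0$, base distributions $\mu_x$ on $\mathcal Y$, and a latent reward $r^*$. Each $\mu_x$ has at least two support points, on which $r^*(x,\cdot)$ has no ties. We consider only outcomes in the support, and omit $x$ when it is fixed.

Let $F(y)$ be the base probability of a reward at most $r^*(y)$. The intervals $I_y=(F(y)-\mu(y),F(y)]$ partition $(0,1]$. Write $y(u)$ for the outcome whose interval contains the *quantile* $u$. A base sample is $y(U)$ with $U$ uniform, so each scheme draws $(y^+,y^-)=(y(u),y(v))$ with $(u,v)$ distributed as follows.

| Scheme | Density of $(u,v)$ |
|---|---|
| Best-vs-Independent (BI) | $Nu^{N-1}$ |
| Best-vs-Random (BR) | $Nu^{N-2}\,\mathbf 1\{v<u\}$ |
| Best-vs-Worst (BW) | $N(N-1)(u-v)^{N-2}\,\mathbf 1\{v<u\}$ |

We call these the *raw* laws. As in Pukdee et al. (2026b), the data law $P$ conditions on $y^+\ne y^-$ within each context. This can only increase the probability of a pair of distinct outcomes.

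The Best-of-$N$ law and its ratio to the base distribution are
$$\alpha(y)=\int_{I_y}Nu^{N-1}\,du,\qquad \pi(y)=\frac{\alpha(y)}{\mu(y)}\in(0,N].$$
Since $\pi(y)$ is the average of $Nu^{N-1}$ over $I_y$, it is strictly increasing in $r^*(y)$.

Let $\Delta_r(x;y,y')=r(x,y)-r(x,y')$ and $\sigma(a)=1/(1+e^{-a})$. The BT risk is $\mathcal L(r)=\mathbb E_P[-\log\sigma(\Delta_r)]$. Under BI, given the unordered pair $\{y,y'\}$, the outcome $y$ is the chosen one with probability $\pi(y)/(\pi(y)+\pi(y'))$. The *target* is therefore $r^\circ=\log\pi$, up to a function of $x$.

**Definition 3.1 (Accuracy and Coverage).** For a test distribution $Q$ on triplets $(x,y,y')$, let
$$\operatorname{Acc}_Q(r)=\Pr_Q(\operatorname{sign}\Delta_r=\operatorname{sign}\Delta_{r^*}),\qquad \operatorname{Err}_Q(r)=1-\operatorname{Acc}_Q(r).$$
The coverage $C_Q$ is the least constant such that the marginals of $(x,y)$ and $(x,y')$ under $Q$ are both at most $C_QP(x)\mu_x(\cdot)$.

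**Definition 3.2 (Best-of-$M$ Test Distribution).** For an integer $M\ge1$, the distribution $Q_M$ draws $x$ from $P$ and then two independent Best-of-$M$ responses. Their sorted quantiles have density $2M^2(uv)^{M-1}$ on $v<u$.

We write $\|f\|^2=\mathbb E_x\mathbb E_{y\sim\mu_x}f(x,y)^2$. The constants $c,C$ and those implicit in $\asymp$ are absolute unless stated otherwise.

## 4 Characterizing the Learned Ranking

We first ask which pairs a reward with small excess risk can misorder. Throughout this section the scheme is BI. Proofs are in Appendix A.

### 4.1 Effective Margin

Two poor responses can have a large target margin even though neither is ever chosen. The following quantity accounts for this.

**Definition 4.1 (Effective Margin).** Let
$$h(x,y)=\sqrt{\frac{\pi(x,y)}{\max_z\pi(x,z)}},\qquad \Gamma(x;y,y')=|h(x,y)-h(x,y')|.$$

**Proposition 4.2 (Size of the Effective Margin).** Let $v<u$ with $y(u)\ne y(v)$, and put $\beta=(N-1)/2$ and $\tau=N(1-v/u)$. For every base distribution,
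$$\Gamma(y(u),y(v))\ge\tfrac1{48}\,u^{\beta}\min\{\tau,\tau^{-1/2}\}.$$

Both effects of $N$ are visible here. For nearby quantiles, $\tau$ grows linearly with $N$. The factor $u^\beta$ decays exponentially in $N$ away from the top.

### 4.2 From Excess Risk to Ranking Error

**Definition 4.3 (Fragile Mass).** For $s\ge0$, let
$$\Phi_Q(s)=\max_{\xi\ge0,\ \|\xi\|^2\le s}\ \Pr_Q\big(y\ne y',\ \Gamma(x;y,y')\le\xi(x,y)+\xi(x,y')\big).$$

This is the largest test mass whose effective margins can be covered by a perturbation of squared norm $s$. Write $\operatorname{Hel}(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance, and set
$$\mathcal E(r)=\mathbb E_P\operatorname{Hel}\big(\operatorname{Bern}(\sigma(\Delta_r)),\operatorname{Bern}(\sigma(\Delta_{r^\circ}))\big).$$

**Theorem 4.4 (Ranking Error of an Arbitrary Reward).** For every reward $r$ and every $Q$,
$$\operatorname{Err}_Q(r)\le\Phi_Q\big(4\mathcal E(r)\big),\qquad \mathcal E(r)\le\mathcal L(r)-\mathcal L(r^\circ).$$

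The proof does not require $r$ to be close to $r^\circ$. It compares every outcome with one well-chosen anchor, and shows that a nondecreasing transformation of $r$ is close to $h$.

## 5 Sample Complexity

We now have $n$ independent triplets from $P$ and a hypothesis class $\mathcal H$. Proofs are in Appendix B.

We first recall the accuracy bound of Pukdee et al. (2026b). Suppose $\mathcal H$ is convex, is bounded by $B$ and contains $r^\circ$. With probability at least $1-\delta$, the empirical BT minimizer $\hat r$ under BI satisfies
$$\operatorname{Acc}_Q(\hat r)\ge\sup_{k>0}\Big[\Pr_Q\Big(\Big|\log\frac{F(x,y)}{F(x,y')}\Big|\ge k+\frac{b_Q}N\Big)-\frac{D\operatorname{Comp}}{N^2k^2\lambda_{\rm conn}}\Big].\tag{1}$$
Here $D$ is a numerical constant, and $b_Q$ is an instance-dependent constant chosen so that the event in (1) implies $|\Delta_{r^\circ}|\ge Nk$. The other quantities are
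$$\lambda_{\rm conn}=\inf_{f,g\in\mathcal H}\frac{\mathbb E_P\Delta_{f-g}^2}{\mathbb E_Q\Delta_{f-g}^2},\qquad \operatorname{Comp}=\frac1{\sigma_B}\Big(\hat{\mathfrak R}+\log(1+e^{2B})\sqrt{\frac{\log(2/\delta)}n}\Big),$$
where $\sigma_B=\sigma(2B)\sigma(-2B)\le e^{-2B}$ and $\hat{\mathfrak R}$ is the empirical Rademacher complexity of the margins.

### 5.1 Connectivity

The lower bound on $\lambda_{\rm conn}$ in Pukdee et al. (2026b) is exponentially small in $N$. It can be replaced by a constant.

**Proposition 5.1 (Connectivity Does Not Vanish).** Under BI, $\lambda_{\rm conn}\ge1/(4C_Q)$ for every $N$ and every $\mathcal H$.

The exponential cost in (1) lies in $\operatorname{Comp}$. Take a uniform base distribution on $m$ outcomes and $Q=Q_1$. Realizability forces $1/\sigma_B\ge\max\pi/\min\pi\ge m^{N-1}$. Moreover, $\lambda_{\rm conn}\le\max P/Q\le2N$, and only $k\le\log m$ contributes. Hence (1) is vacuous unless
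$$n\ge\frac{c\,m^{2N-2}}{N^6\log^4m},$$
however simple the class is.

### 5.2 Accuracy Bound

Let $\operatorname{Cov}(\mathcal H)$ be the covering number of $\mathcal H$ in the supremum norm at radius $1/n$. It is at most $|\mathcal H|$. If $\mathcal H$ lies in a $p$-dimensional linear space and is bounded by $B$, its logarithm is at most $p\log(1+2nB)$.

**Theorem 5.2 (Accuracy Bound).** Under BI, suppose $r^\circ\in\mathcal H$. Let $\hat r\in\mathcal H$ have empirical BT risk at most that of $r^\circ$, as any empirical minimizer does. With probability at least $1-\delta$,
$$\operatorname{Acc}_Q(\hat r)\ \ge\ 1-\Phi_Q(4\eta)\ \ge\ \sup_{k>0}\Big[\Pr_Q(\Gamma\ge k)-\frac{16C_Q\eta}{k^2}\Big]\tag{2}$$
simultaneously for all $Q$, where $\eta=5\log(e\operatorname{Cov}(\mathcal H)/\delta)/n$.

**Remark.** Under the assumptions of (1), the usual Rademacher bound gives excess risk $O(\sigma_B\operatorname{Comp})$. By Theorem 4.4, (2) also holds with this value of $\eta$. A pair with $|\Delta_{r^\circ}|\ge Nk$ has $\Gamma\ge e^{-B}Nk/2$, because $h\ge e^{-B}$. Substituting this crude estimate into (2) recovers (1) up to a constant, with $C_Q$ in place of $1/\lambda_{\rm conn}$. Thus (1) treats every pair as if it lay at the bottom of the reward range. For classes that extrapolate well, $1/\lambda_{\rm conn}$ can be smaller than $C_Q$. Both bounds concern the same estimator, so one may then take the better of the two.

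The fragile mass also limits every other learner.

**Theorem 5.3 (Tightness for Every Test Distribution).** Under BI, fix an instance with uniform base distributions and $\max_xP(x)\le1/(16n)$. Fix any $Q$ and any integer $d\ge1$. There is a class $\mathcal H$ of at most $2^d$ targets for these base distributions, including $r^\circ$, with the following properties.

1. Every learner, even one that knows $P(x)$, $\mu$, $Q$ and $\mathcal H$, has expected error at least $\frac1{16}\Phi_Q\big(\frac d{128Nn}\big)$ for some target in $\mathcal H$.
2. For every target in $\mathcal H$, the empirical BT minimizer has error at most $\Phi_Q\big(\frac{70(d+\log(1/\delta))}n\big)$ with probability at least $1-\delta$.

In both parts, $\Phi_Q$ is the fragile mass of the original instance.

### 5.3 Minimax Rates

**Definition 5.4 (Minimax Risk).** An instance is realizable if $r^\circ\in\mathcal H$ under BI, or if $r^*\in\mathcal H$ under BR and BW. For a scheme $S$, let
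$$R_S=\sup_{\mathcal X,\ \mathcal Y,\ |\mathcal H|\le2^d}\ \inf_{\hat r}\ \sup_{\text{realizable instances}}\mathbb E\operatorname{Err}_{Q_M}(\hat r).$$
The learner sees $\mathcal H$, $N$, $M$ and the triplets, and may output any reward function. As in BT training, it is not given the base distribution.

From now on $d\ge1$ is an integer, $\varepsilon=d/n$, and $n\ge Md$.

**Theorem 5.5 (Best-vs-Independent).** With constants depending only on $M$,
$$R_{\rm BI}\asymp\begin{cases}\sqrt\varepsilon,&N<4M,\\ \sqrt{\varepsilon\log(e/\varepsilon)},&N=4M,\\ \varepsilon^{2M/N},&N>4M.\end{cases}$$
If $N\le3M$, then with absolute constants,
$$R_{\rm BI}\asymp\min\Big\{1,\frac{\sqrt{M^3\varepsilon}}N\Big\}.$$
The empirical BT minimizer attains these rates.

**Theorem 5.6 (Best-vs-Random and Best-vs-Worst).** With absolute constants,
$$R_{\rm BR}\asymp\begin{cases}\min\{1,M^2\varepsilon/N\},&N\le2M,\\ (M\varepsilon)^{2M/N},&N\ge2M,\end{cases}\qquad R_{\rm BW}\asymp\min\big\{1,\ M(M\varepsilon)^{1/(N-1)}\big\}.$$
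Any member of $\mathcal H$ that orders all training pairs correctly attains these rates.

BT training with a free positive scale finds such a member. A large multiple of $r^*$ has total training loss below $\log2$, and any reward with this loss orders every training pair correctly.

The lower bounds in Theorem 5.6 face an obstacle. Exchanging two outcomes in the ranking changes how often each is chosen, which can reveal their order without a direct comparison. We cancel this signal exactly by adding contexts whose base distributions have two support points.

### 5.4 Principles for Selecting $N$

**Corollary 5.7 (Optimal $N$).** Up to absolute constants, the risk is minimized by:

- $N=2M$ under BR, with value $M\varepsilon$;
- $N=2$ under BW, with value $\min\{1,M^2\varepsilon\}$;
- $N=2M$ under BI, with value $\sqrt{M\varepsilon}$, provided $n\ge M^5d$.

**Generation Budgets.** Suppose $T=nN$ candidates can be generated. Below the trivial error level, the BR rate is $M^2d/T$ for every $N\le2M$. In this range, a larger $N$ reduces the number of labeled triplets without raising the order of the generation cost.

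**Mixed Test Distributions.** Pukdee et al. (2026b) recommend large $N$ for small samples and small $N$ for large samples. Such a crossover provably occurs when the test distribution mixes quality levels. Take BR and $Q=(1-1/M)Q_M+Q_1/M$ with $M$ large, and apply Theorem 5.6 to each component. At $n=M^2d$, the risk is $O(1/M)$ for $N=2M$ and of constant order for $N=2$. As $n\to\infty$, only $N=2$ attains the rate $1/n$.

> **Design Principles (for worst-case accuracy).**
> 1. Match $N$ to the responses that the reward will compare. For Best-of-$M$ responses, use Best-vs-Random with $N=2M$.
> 2. If $M$ is uncertain, prefer a smaller $N$. Undershooting costs a factor of order $M/N$, while overshooting worsens the exponent.
> 3. When $N>2$, reject a random candidate rather than the worst one.

## 6 Conclusion and Future Work

The effective margin controls which comparisons can be learned from Best-vs-Independent data. Together with direct arguments for the two practical schemes, it yields minimax rates and identifies the optimal $N$.

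Our rates are worst-case over hypothesis classes, and particular classes may benefit from a larger $N$. The lower bounds in Theorems 5.5 and 5.6 concern learners without access to the base distribution, and such access may help. It remains to sharpen the dependence on $M$ in Theorem 5.5 for $N>3M$, and to treat noisy judges.

## A Proofs for Characterizing the Learned Ranking

We use three standard facts throughout: $\operatorname{Hel}\le\operatorname{KL}$, $\operatorname{TV}\le\sqrt{\operatorname{Hel}}$, and $\operatorname{Hel}$ is subadditive over product measures (Tsybakov, 2009, Section 2.4).

**Proof of Proposition 4.2.** Let $y=y(u)$ and $y'=y(v)$, with intervals $(a,b]$ and $(a',b']$. Then $a'<v\le b'\le a<u\le b$. The function $Nt^{N-1}$ is convex and increasing, so
$$\pi(y')\le\tfrac12\big(Na'^{N-1}+Nb'^{N-1}\big)\le\tfrac12\big(Nv^{N-1}+\pi(y)\big).$$
Also,
$$\pi(y)=\sum_{j=0}^{N-1}b^ja^{N-1-j}\ \ge\ A:=\sum_{j=0}^{N-1}u^jv^{N-1-j}.$$
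Therefore
$$\sqrt{\pi(y)}-\sqrt{\pi(y')}\ge\frac{\pi(y)-\pi(y')}{2\sqrt{\pi(y)}}\ge\frac{\sqrt{\pi(y)}}4\Big(1-\frac{Nv^{N-1}}{\pi(y)}\Big)\ge\frac{\sqrt A}4\Big(1-\frac{Nv^{N-1}}A\Big).$$

The AM–GM inequality gives $A\ge N(uv)^\beta$, so $Nv^{N-1}/A\le(v/u)^\beta\le e^{-\tau/4}$. Summing the geometric series gives $A\ge Nu^{2\beta}(1-e^{-\tau})/\tau$. Using $1-e^{-t}\ge\min\{t,1\}/2$ and $\max\pi\le N$, we obtain
$$\Gamma\ge\frac{u^\beta}4\cdot\frac{\min\{1,\tau^{-1/2}\}}{\sqrt2}\cdot\frac{\min\{\tau,1\}}8\ge\frac{u^\beta}{48}\min\{\tau,\tau^{-1/2}\}.\qquad\square$$

**Proof of Theorem 4.4.** Conditionally on the context and the unordered pair, the orientation follows the BT model of $r^\circ$. The excess risk is therefore an expected KL divergence between Bernoulli laws, and it is at least $\mathcal E(r)$. It remains to prove the first inequality.

**Part 1: Compare with an anchor.** Fix $x$, and let $\rho(y,z)$ be the Hellinger term in $\mathcal E(r)$ for the pair $(y,z)$. It is symmetric and vanishes when $y=z$. For $\theta(a)=\arctan e^{a/2}$ we have $\sqrt{\sigma(a)}=\sin\theta(a)$ and $\sqrt{\sigma(-a)}=\cos\theta(a)$. Hence
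$$\rho(y,z)=2-2\cos\big(\theta(\Delta_r)-\theta(\Delta_{r^\circ})\big)\ge\sin^2\big(\theta(\Delta_r)-\theta(\Delta_{r^\circ})\big).$$

For an anchor $z$, define
$$g_z(y)=\min\big\{1,\ h(z)e^{(r(y)-r(z))/2}\big\}.$$
The tangent of $\theta(\Delta_{r^\circ})$ is $h(y)/h(z)\le1/h(z)$. Truncating the tangent of $\theta(\Delta_r)$ at $1/h(z)$ turns it into $g_z(y)/h(z)$, and can only bring the two angles closer. Since
$$\sin^2(\arctan a-\arctan b)=\frac{(a-b)^2}{(1+a^2)(1+b^2)},$$
we get
$$\rho(y,z)\ge\frac{h(z)^2\,(g_z(y)-h(y))^2}{(h(z)^2+g_z(y)^2)(h(z)^2+h(y)^2)}\ge\frac{\pi(z)}{2(\pi(y)+\pi(z))}\,(g_z(y)-h(y))^2.$$

**Part 2: Average over anchors.** The data law dominates the raw law on distinct pairs, and $\rho$ is symmetric. Thus
$$\mathbb E_P[\rho\mid x]\ge\frac12\sum_{y,z}\mu(y)\mu(z)\big(\pi(y)+\pi(z)\big)\rho(y,z)\ge\frac14\sum_z\alpha(z)\sum_y\mu(y)\big(g_z(y)-h(y)\big)^2.$$
Since $\alpha$ is a probability distribution, some anchor has inner sum at most $4\mathbb E_P[\rho\mid x]$. Choosing one in each context gives a function $g$ with $\|g-h\|^2\le4\mathcal E(r)$. Within each context, $g$ is a nondecreasing function of $r$.

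**Part 3: Bound the error.** Suppose $r^*(y)>r^*(y')$ but $r(y)\le r(y')$. Then $h(y)>h(y')$ and $g(y)\le g(y')$. With $\xi=|g-h|$, this gives $\Gamma(y,y')\le\xi(y)+\xi(y')$. The claim follows from Definition 4.3. $\square$

## B Proofs for Sample Complexity

### B.1 Connectivity and the Accuracy Bound

**Proof of Proposition 5.1.** Let $\phi=f-g$, centered under $\mu_x$ in each context. Centering does not change margins. By coverage, $\mathbb E_Q\Delta_\phi^2\le4C_Q\|\phi\|^2$. Under the raw BI law, $y^-\sim\mu_x$ is independent of $y^+$ given $x$, so the cross term in $\Delta_\phi^2$ has mean zero. Hence $\mathbb E_P\Delta_\phi^2\ge\|\phi\|^2$. $\square$

**Proof of Theorem 5.2.** Let $\ell(r)$ be the total BT loss on the sample. For fixed $r$, conditioning on the unordered pairs gives
$$\mathbb E\,e^{-(\ell(r)-\ell(r^\circ))/2}=\big(1-\mathcal E(r)/2\big)^n\le e^{-n\mathcal E(r)/2}.$$
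By Markov's inequality, $\Pr(\ell(r)\le\ell(r^\circ)+2)\le e^{1-n\mathcal E(r)/2}$. Take a union bound over a minimal cover. With probability at least $1-\delta$, every cover element with $\ell(r)\le\ell(r^\circ)+2$ has $\mathcal E(r)\le2\eta/5$.

Let $r$ be a cover element within $1/n$ of $\hat r$. Their margins differ by at most $2/n$ and the loss is 1-Lipschitz, so $\ell(r)\le\ell(r^\circ)+2$. The angle $\theta$ from Appendix A is $\frac14$-Lipschitz. The triangle inequality then gives $\sqrt{\mathcal E(\hat r)}\le\sqrt{\mathcal E(r)}+1/(2n)$, so
$$\mathcal E(\hat r)\le\frac{4\eta}5+\frac1{2n^2}\le\eta.$$
Theorem 4.4 now gives the first inequality in (2).

For the second, let $\|\xi\|^2\le4\eta$. By Markov's inequality and coverage,
$$\Pr_Q\big(\xi(x,y)+\xi(x,y')\ge k\big)\le16C_Q\eta/k^2.$$
Hence $\Phi_Q(4\eta)\le\Pr_Q(\Gamma<k)+16C_Q\eta/k^2$. $\square$

When $|\mathcal H|\le2^d$, integrating the tail bound on $\mathcal E(\hat r)$ gives
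$$\mathbb E\,\mathcal E(\hat r)\le15\varepsilon.\tag{3}$$

### B.2 Tightness for Every Test Distribution

All our lower bounds use the following step of Assouad's method. Suppose two laws of a single observation have $\operatorname{Hel}\le1/(4n)$. Their $n$-fold products then have $\operatorname{TV}\le1/2$. If nonnegative losses satisfy $L_0(f)+L_1(f)\ge\gamma$ for every output $f$, every learner has
$$\tfrac12(\mathbb E_0L_0+\mathbb E_1L_1)\ge\tfrac\gamma2(1-\operatorname{TV})\ge\tfrac\gamma4.\tag{4}$$

**Proof of Theorem 5.3.**

**Part 1: Build an alternative ranking.** Put $s=d/(128Nn)$ and let $\xi$ attain $\Phi_Q(s)$. Let $g=h\pm2\xi$, with an independent uniform sign for each $(x,y)$. Every pair counted by $\Phi_Q(s)$ is strictly reversed by $g$ with probability at least $1/4$. Fix signs for which the reversed pairs have test mass at least $\Phi_Q(s)/4$.

In each context, rearrange the values of $h$ into the order of $g$, breaking ties arbitrarily, and call the result $h'$. The base distribution is uniform, so the rearrangement inequality gives $\|h'-g\|\le\|h-g\|$. Hence $\|h'-h\|^2\le16s$. Uniformity also means that $\pi$ depends only on rank, so $2\log h'$ is the target of the new ranking.

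**Part 2: Build the class.** In a context with $m$ outcomes, $P(y,y'\mid x)=\pi(y)/(m(m-1))$ for $y\ne y'$. The squared Hellinger distance between the conditional data laws of the two rankings is therefore
$$\operatorname{Hel}_x=\max_z\pi(z)\cdot\mathbb E_{\mu_x}(h-h')^2.$$
The weights $P(x)\operatorname{Hel}_x$ sum to at most $16Ns=d/(8n)$, and each is at most $2P(x)\le1/(8n)$. Assign contexts one at a time to the lightest of $d$ groups. Every group ends with weight at most $1/(4n)$. For $\vartheta\in\{0,1\}^d$, use the new ranking on group $j$ exactly when $\vartheta_j=1$. Let $\mathcal H$ consist of the resulting targets.

**Part 3: Prove the bounds.** Let $\gamma_j$ be the test mass in group $j$ on which the two rankings disagree. Any reward errs on each such pair under at least one of them. Apply (4) to each coordinate of a uniform $\vartheta$. The average error is at least $\sum_j\gamma_j/4\ge\Phi_Q(s)/16$, which proves the first claim.

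For the second, let $h_\vartheta$ be the function of Definition 4.1 under $\vartheta$, so that $\|h_\vartheta-h\|^2\le16s$. A pair covered by a perturbation $\zeta$ for $h_\vartheta$ is covered by $\zeta+|h_\vartheta-h|$ for $h$. Theorem 5.2 thus bounds the error by $\Phi_Q(8\eta+32s)$. Finally, $8\eta+32s\le70(d+\log(1/\delta))/n$. $\square$

### B.3 Upper Bounds on the Minimax Risk

**Lemma B.1 (Fragile Mass of $Q_M$).** Let $J(t)=\int_t^1u^{4M-N-1}du$. Take any $t\in[0,1]$ if $N\ge M$, and take $t=0$ if $N<M$. If $J(t)$ is finite, then for every instance,
$$\Phi_{Q_M}(s)\le16t^{2M}+C\Big(\frac{M^2}N+\sqrt{MN}\Big)\sqrt{sJ(t)}.$$

**Proof.** Fix $\xi$ with $\|\xi\|^2\le s$ and fix a context. Put $G(u)=96\,\xi(y(u))$, and let $\|G\|_2$ be its norm in $L^2(0,1)$. By Proposition 4.2, the sorted quantiles $v<u$ of a counted pair satisfy
$$u^\beta\min\{\tau,\tau^{-1/2}\}\le\max\{G(u),G(v)\}.\tag{5}$$
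The pairs with $(1-1/N)u\le t$ have test mass at most $16t^{2M}$. This is clear for $t=0$, and for $M\le N$ it follows from $(1-1/N)^{-N}\le4$. We split the remaining pairs into two kinds.

*Distant pairs, $\tau>1$.* The indicator of (5) is at most $\sqrt\tau\,u^{-\beta}(G(u)+G(v))$. Substituting $v=zu$, the mass of these pairs is at most
$$2M^2\sqrt N\int_0^1z^{M-1}\sqrt{1-z}\int_t^1u^{2M-1-\beta}\big(G(u)+G(zu)\big)\,du\,dz.$$
By Cauchy–Schwarz, the inner integral is at most $2z^{-1/2}\sqrt{J(t)}\,\|G\|_2$. The beta integral $\int_0^1z^{M-3/2}\sqrt{1-z}\,dz$ is at most $CM^{-3/2}$. These pairs therefore contribute at most $C\sqrt{MNJ(t)}\,\|G\|_2$.

*Nearby pairs, $\tau\le1$.* Here $v\ge(1-1/N)u>t$. Condition (5) says that $Nu^{\beta-1}(u-v)\le G(w)$ for some $w\in\{u,v\}$. Since $w\le u\le2w$ and $\beta-1\ge-1/2$, we have $u^{\beta-1}\ge w^{\beta-1}/\sqrt2$. The other quantile $w'$ thus satisfies
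$$|w'-w|\le\sqrt2\,G(w)\,w^{1-\beta}/N.$$

If $M\le N$, then $w'^{M-1}\le4w^{M-1}$, and these pairs contribute at most
$$\frac{CM^2}N\int_t^1w^{2M-1-\beta}G(w)\,dw\le\frac{CM^2}N\sqrt{J(t)}\,\|G\|_2.$$
If $M>N$, we use $w'^{M-1}\le1$ instead. The same bound follows, because
$$\int_0^1w^{M-\beta}G(w)\,dw\le\|G\|_2/\sqrt M\le2\sqrt{J(0)}\,\|G\|_2.$$

Averaging over contexts, with $\mathbb E_x\|G\|_2\le96\sqrt s$, completes the proof. $\square$

**Proof of the upper bounds in Theorem 5.5.** Theorem 4.4, Lemma B.1, (3) and Jensen's inequality give
$$\mathbb E\operatorname{Err}_{Q_M}(\hat r)\le16t^{2M}+C\big(M^2/N+\sqrt{MN}\big)\sqrt{\varepsilon J(t)}.$$

- If $N<4M$, take $t=0$, so that $J=1/(4M-N)\le1$. When $N\le3M$, we have $J\le1/M$ and $\sqrt{MN}\le CM^2/N$, which gives $C\sqrt{M^3\varepsilon}/N$.
- If $N=4M$, take $t=\varepsilon^{1/N}$. Then $t^{2M}=\sqrt\varepsilon$ and $J=\log(1/\varepsilon)/N$.
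- If $N>4M$, take $t=\varepsilon^{1/N}$. Then $\varepsilon J\le t^{4M}/(N-4M)$. Since $N/(N-4M)\le4M+1$, the bound is at most $CM\varepsilon^{2M/N}$. $\square$

**Proof of the upper bounds in Theorem 5.6.** Let $\hat p$ be the $P$-probability of a pair that $\hat r$ misorders. A fixed hypothesis with error probability above $a$ orders all training pairs correctly with probability at most $e^{-na}$. A union bound and integration give $\mathbb E\hat p\le(1+\log|\mathcal H|)/n\le2\varepsilon$. The raw mass of the misordered pairs of distinct outcomes is at most $\hat p$.

Under BR, the ratio of the test density to the raw density is at most $(2M^2/N)u^{2M-N}$. For $N\le2M$, the expected error is therefore at most $4M^2\varepsilon/N$. For $N\ge2M$, the region $u\le t$ has test mass $t^{2M}$, and outside it the ratio is at most $Mt^{2M-N}$. Choosing $t^N=M\varepsilon$ gives expected error at most $3(M\varepsilon)^{2M/N}$.

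Under BW, the region $u-v\le t$ has test mass at most $2Mt$. Outside it, the density ratio is at most $M^2t^{2-N}$. Choosing $t^{N-1}=M\varepsilon$ gives expected error at most $4Mt$. $\square$

### B.4 Lower Bounds on the Minimax Risk

A *swap design* is a finite partition of $(0,1]$ into intervals of length at most $1/4$, together with some disjoint pairs $(A,B)$ of adjacent intervals, where $A$ lies below $B$. We call these pairs *blocks*. We specify only the blocks, and partition the rest of $(0,1]$ arbitrarily.

A design defines two configurations, each consisting of a base distribution and a ranking. Configuration 0 has one outcome for each interval, with that interval as its quantile range. Configuration 1 exchanges the names of the two outcomes in every block. The two rankings disagree exactly on the blocks.

Let $\mu$, $\alpha$ and $\nu$ denote the base, Best-of-$N$ and Best-of-$M$ masses of an interval. Let $P^{\rm raw}(B,A)$ be the raw probability that $u\in B$ and $v\in A$. Summing over blocks, define $\gamma=2\sum\nu(A)\nu(B)$ and
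$$\kappa=\begin{cases}4\sum\Big[\big(\sqrt{\alpha(A)}-\sqrt{\alpha(B)}\big)^2+\big(\sqrt{\mu(A)}-\sqrt{\mu(B)}\big)^2\Big]&\text{under BI},\\[4pt] 4\sum P^{\rm raw}(B,A)&\text{under BR and BW}.\end{cases}$$

**Lemma B.2 (Swap Lemma).** If a swap design has $\kappa\le\varepsilon/4$, then the minimax risk is at least $\gamma/16$.

**Proof.** The data laws $P_0$ and $P_1$ of the two configurations differ by a relabeling, so they have the same raw collision probability. It is at most $1/4$ under BI and BW, and at most $\frac14\int_0^1Nu^{N-2}du\le1/2$ under BR. Conditioning thus multiplies raw probabilities by a common factor of at most 2.

**Part 1: Hide the indirect evidence.** For $b\in\{0,1\}$, we construct a prior $\Pi_b$ over base distributions, with the ranking fixed to that of configuration $b$. It gives probability at least $1/2$ to the base distribution of that configuration. The averaged data laws will satisfy $\operatorname{Hel}(\bar P_0,\bar P_1)\le\kappa$.

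Under BI, take point masses. The raw law is the product of $\alpha$ and $\mu$, so subadditivity gives $\operatorname{Hel}(P_0,P_1)\le\kappa$. Use the target of configuration $b$ as its latent reward $r_b$.

Under BR and BW, let $r_b$ be any reward with the ranking of configuration $b$. By symmetry, $P_0$ and $P_1$ give the same total mass $p\le\kappa/2$ to comparisons within blocks. On the pairs that both rankings order alike, define
$$w_0=(P_1-P_0)_+,\qquad w_1=(P_0-P_1)_+.$$
These measures have the same total mass $W\le1$.

A base distribution uniform on two outcomes always produces their correctly ordered pair once collisions are removed. Let $\Pi_b$ select the uniform distribution on $\{y,y'\}$ with probability $w_b(y,y')/(1+W)$, and the base distribution of configuration $b$ otherwise. Then
$$\bar P_b=\frac{P_b+w_b}{1+W}.$$
These two laws coincide outside the blocks, so $\operatorname{Hel}(\bar P_0,\bar P_1)\le2p\le\kappa$.

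**Part 2: Apply Assouad's method.** Let contexts be uniform on $[d]\times[Z]$, where $Z$ is a large integer. Draw $\vartheta$ uniformly from $\{0,1\}^d$. Give context $(j,i)$ the reward $r_{\vartheta_j}$ and an independent base distribution from $\Pi_{\vartheta_j}$. The $2^d$ possible rewards form $\mathcal H$, and every instance drawn in this way is realizable.

For large $Z$, the second coordinates of the $n$ training contexts and the test context are all distinct with probability at least $1/2$. Condition on distinct values of these coordinates. Given $\vartheta$, the training observations $(j,y^+,y^-)$ are then i.i.d., with $j$ uniform and the pair drawn from $\bar P_{\vartheta_j}$. Flipping one coordinate of $\vartheta$ changes their law by squared Hellinger distance at most $\kappa/d\le1/(4n)$.

Given $\vartheta$, the base distribution of the test context $(j,i)$ is independent of the training data. With probability at least $1/2$, it is that of configuration $\vartheta_j$. In both configurations, the two outcomes of a block form the test pair with probability $2\nu(A)\nu(B)$. The errors of any reward in the two configurations therefore sum to at least $\gamma$. Applying (4) to $\vartheta_j$ gives average error at least $\frac12\cdot\frac12\cdot\frac\gamma4$. $\square$

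Several cases use the same *window design* with parameters $t\in(0,1]$ and $K\in\mathbb N$. Cut $(t(1-\frac1{2M}),t]$ into $K$ equal blocks and halve each block. Every half has length $t/(4MK)$. The density of $\nu$ on the window is at least $Mt^{M-1}/2$, so
$$\gamma\ge\frac{t^{2M}}{32K}.\tag{6}$$

**Proof of the lower bounds in Theorem 5.6.** Under BR, the window design has
$$\kappa\le4K\cdot Nt^{N-2}\Big(\frac t{4MK}\Big)^2=\frac{Nt^N}{4M^2K}.$$
For $N\le2M$, take $t=1$ and $K=\lceil N/(M^2\varepsilon)\rceil$. For $N\ge2M$, take $K=1$ and $t^N=M^2\varepsilon/N$. In both cases $\kappa\le\varepsilon/4$. Lemma B.2 and (6) give the claimed bounds, using $(M/N)^{2M/N}\ge e^{-2/e}$ in the second case.

Under BW, take $t=1$, so that blocks have width $w=1/(2MK)$. A comparison within a block requires all $N$ quantiles to fall in it. Hence $\kappa\le4Kw^N=2w^{N-1}/M$. Choose
$$K=\Big\lceil\frac4{M(M\varepsilon)^{1/(N-1)}}\Big\rceil.$$
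Then $w\le(M\varepsilon)^{1/(N-1)}/8$, so $\kappa\le\varepsilon/4$. Lemma B.2 and (6) finish the proof. $\square$

**Proof of the lower bounds in Theorem 5.5.** We use three designs.

**Part 1: $N\ge4M$.** Take the window design with $K=1$ and $t^N=\varepsilon/16$. The two halves have equal base mass, so $\kappa\le4(\alpha(A)+\alpha(B))\le4t^N=\varepsilon/4$. Lemma B.2 and (6) give
$$R_{\rm BI}\ge c\,\varepsilon^{2M/N}.\tag{7}$$

**Part 2: $N\le5M$.** Let $K=1+\lceil2N/\sqrt{M^3\varepsilon}\rceil$. Cut $(1-\frac1{2M},1]$ into $K$ blocks of width $w=1/(2MK)\le1/4$. This time, split each block so that $\alpha(A)=\alpha(B)$. All quantiles in the window are at least $1/2$, so
$$1\le\frac{\mu(A)}{\mu(B)}=\frac{\pi(B)}{\pi(A)}\le(1+2w)^{N-1}\le e^{2Nw}\le e^{5/2}.$$
It follows that $(\sqrt{\mu(A)}-\sqrt{\mu(B)})^2\le w(Nw)^2$, and hence $\kappa\le N^2/(2M^3K^2)\le\varepsilon/4$. Both parts of a block have length at least $cw$, so $\gamma\ge cK(Mw)^2\ge c'/K$. Lemma B.2 gives
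$$R_{\rm BI}\ge c\min\big\{1,\sqrt{M^3\varepsilon}/N\big\}.\tag{8}$$
This proves the lower bounds for $N<4M$.

**Part 3: $N=4M$.** In this part, constants may depend on $M$. Fix $\lambda\in(0,1]$. For each scale $a\in\{1,\frac12,\frac14,\dots\}$ with $a^{2M}\ge\lambda$, cut $(a/2,a]$ into $K_a=\lceil a^{2M}/\lambda\rceil$ equal blocks. Halve each block into intervals of length $l=a/(4K_a)$. The number of scales has order $\log(e/\lambda)$.

On such a block, $\sqrt{\pi(A)}$ and $\sqrt{\pi(B)}$ lie in the range of $\sqrt Nu^\beta$, so they differ by at most $Cla^{\beta-1}$. Scale $a$ therefore contributes at most
$$CK_al^3a^{N-3}\le C'a^{4M}/K_a^2\le C'\lambda^2$$
to $\kappa$. It contributes at least $cK_a(la^{M-1})^2\ge c'\lambda$ to $\gamma$, because $K_a\le2a^{2M}/\lambda$. Summing over scales,
$$\kappa\le C\lambda^2\log(e/\lambda),\qquad\gamma\ge c\lambda\log(e/\lambda).$$
Take $\lambda=c_0\sqrt{\varepsilon/\log(e/\varepsilon)}$, with $c_0$ small enough, depending only on $M$, that $\kappa\le\varepsilon/4$. Lemma B.2 gives $R_{\rm BI}\ge c\sqrt{\varepsilon\log(e/\varepsilon)}$. $\square$

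**Proof of Corollary 5.7.** Since $M\varepsilon\le1$, the BR rate in Theorem 5.6 is at least $M\varepsilon/2$ for every $N$, and it has order $M\varepsilon$ at $N=2M$. The BW rate is nondecreasing in $N$.

Under BI, Theorem 5.5 gives the rate $\sqrt{M\varepsilon}$ at $N=2M$. For $N\le5M$, (8) is at least $c\sqrt{M\varepsilon}$. For $N>5M$, (7) is at least $c\,\varepsilon^{2/5}$, which is at least $c\sqrt{M\varepsilon}$ when $\varepsilon\le M^{-5}$. $\square$
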